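# Optimal Acceleration in Gradient-Only Quasi-strongly Convex Optimization by ODE Discretization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Sra and Jadbabaie showed that Runge–Kutta integration of the heavy-ball ODE minimizes a quasi-strongly convex function, smooth of order $s+1$, with $O(\max\{Q,\mathcal E_0\}^{\frac{s+3}{2s+2}}\log\frac1\epsilon)$ gradients. Here $Q$ is the condition number and $\mathcal E_0$ is the initial energy. For every $s\ge2$, we give an explicit partitioned Runge–Kutta discretization of the same ODE that needs only $O(\sqrt Q\log\frac1\epsilon+Q^{1/s}\mathcal E_0^{\frac{s-1}{2s}})$ gradients. This is optimal among all deterministic gradient-only methods whenever the second term is at most $Q/\log_2^4(2Q)$. For larger initial energies, we determine the complexity up to a factor $O(\log^4Q)$. A version with decreasing mass replaces $\mathcal E_0$ in the second term by the squared distance to the minimizer.

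## I. Introduction

We consider the number of gradient evaluations needed to solve
$$\min_{x\in\mathbb R^d} f(x)$$
for a possibly nonconvex objective with the following two properties.

**Assumption 1.** The function $f$ has a minimizer $x^*$ and is quasi-strongly convex with modulus $\mu>0$: for all $x$,
$$f(x^*)\ge f(x)+\langle\nabla f(x),x^*-x\rangle+\tfrac\mu2\|x-x^*\|^2 .$$

**Assumption 2.** The gradient of $f$ is $L$-Lipschitz.

For a starting point $x_0$, put
$$Q=L/\mu,\qquad \mathcal E_0=\tfrac2\mu\big(f(x_0)-f(x^*)\big)+\tfrac12\|x_0-x^*\|^2 .$$
A *gradient method* is a deterministic algorithm whose queries and output are arbitrary functions of the problem parameters and of the gradients it has received. Its *error* is $f-f(x^*)$ at the output.

Gradient descent reaches error $\epsilon$ in $O(Q\log\frac1\epsilon)$ steps. The main theorem of Zhang, Sra and Jadbabaie [1] assumes also that the derivatives of orders $2,\dots,s+1$ are bounded by $L$. It gives a gradient method with cost
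$$O\Big(\max\{Q,\mathcal E_0\}^{\frac{s+3}{2s+2}}\log\tfrac1\epsilon\Big).\tag{1}$$
The exponent exceeds $1/2$ for every $s$, and a poor starting point slows the entire run.

Under the same hypotheses, with $s\geq 2$, we improve (1) to
$$O\Big(\sqrt Q\,\log\tfrac{\mu\mathcal E_0}{\epsilon}+Q^{1/s}\mathcal E_0^{\frac{s-1}{2s}}\Big).\tag{2}$$
Thus a bounded third derivative already gives the fully accelerated rate, after a delay that does not depend on $\epsilon$. We also prove that the delay is necessary. The precise statements are Theorems 4 and 5 and Corollary 6. Throughout, constants hidden in asymptotic notation depend only on $s$.

## II. Related work

Assumption 1 was studied in [2] and is also called strong star-convexity. The approach of [1] builds on the ODE model of Nesterov's method [3] and on direct discretization for convex problems [4].

Later work accelerates under Assumptions 1 and 2 alone by using additional resources. Hinder, Sidford and Sohoni [5] use function values in a line search and need $O(\sqrt Q\log Q\log\frac1\epsilon)$ evaluations. Wang and Wibisono [6] use random step lengths and need $O(\sqrt Q\log\frac1\epsilon)$ gradients, in expectation or with high probability; see also [7]. Under the smoothness assumed in [1], the leading term of (2) removes the factor $\log Q$ of [5] and needs neither function values nor randomness. When the delay is large, the methods of [5], [6] are faster than ours. Our lower bound shows that no gradient method can then match them.

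Among gradient methods, Hermant et al. [8] accelerate when the curvature is at least $-\sqrt{\mu L}$. The closest recent result is due to Orvieto [9]. For *strongly convex* functions with Lipschitz Hessian, he shows that the heavy-ball method needs $O((\sqrt Q+\Gamma)\log\frac1\epsilon)$ steps, where $\Gamma$ is our delay for $s=2$. He also treats analytic objectives. Our bound requires no convexity, holds for every $s\geq2$, and pays $\Gamma$ only once.

Our algorithm combines several known ideas. Averaging the gradient along a step is the average vector field method [10], and such discrete gradients were applied to accelerated convex optimization in [11]. The predictor–corrector estimate is of hybrid extragradient type [12]. The ODE with varying mass is from [13]. Quadrature of gradients replaces function values in [14].

For the lower bound, we choose orthogonal directions adaptively, as in [15], [16]. Hiding changes of value between gradient queries is an idea of Chewi, Bubeck and Salim [17], extended to higher smoothness by Zhou and Suzuki [18]. Their constructions concern stationary points in one dimension. Here the hiding takes place on all dyadic time scales and must preserve Assumption 1 everywhere.

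## III. Preliminaries

We need two tools: quadrature for the algorithm, and staircase functions indexed by dyadic intervals for the lower bound. Norms of derivatives are operator norms.

### A. Normalization and quadrature

Write $F=(f-f(x^*))/\mu$.

**Lemma 1.** We have $F(x)\ge\frac12\|x-x^*\|^2$ and $2F\le\|\nabla F\|^2\le2QF$. In particular, $Q\ge1$.

*Proof.* For a unit vector $v$, let $g(t)=F(x^*+tv)$. Assumption 1 gives $(g(t)/t)'\ge\frac12$ for $t>0$, and $g(t)/t\to0$ as $t\to0$. This proves the first claim. Next, $F\le\langle\nabla F,x-x^*\rangle-\frac12\|x-x^*\|^2\le\frac12\|\nabla F\|^2$. Finally, $0\le F(x-\nabla F(x)/Q)\le F(x)-\|\nabla F(x)\|^2/(2Q)$. ∎

Fix an integer $s\ge2$. Let $\tau_j$ and $\omega_j$, $1\le j\le\lceil s/2\rceil$, be the Gauss–Legendre nodes and weights on $[0,1]$. The weights are positive and the rule is exact for polynomials of degree at most $s-1$. In particular, $\sum\omega_j=1$ and $\sum\omega_j\tau_j=\frac12$.

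**Lemma 2.** If $\|\nabla^{s+1}F\|\le H$, then for all $x,\Delta$,
$$F(x+\Delta)\le F(x)+\sum_j\omega_j\langle\nabla F(x+\tau_j\Delta),\Delta\rangle+H\|\Delta\|^{s+1}.$$

*Proof.* On $[0,1]$, the function $t\mapsto\langle\nabla F(x+t\Delta),\Delta\rangle$ is within $H\|\Delta\|^{s+1}/s!$ of its Taylor polynomial of degree $s-1$. The quadrature error is at most twice this number. ∎

### B. Staircases and dyadic intervals

Below, $C(p)$ denotes a constant depending only on $p$, whose value may change between occurrences.

**Lemma 3.** Let $\delta>0$ and let $Y\subset\mathbb R$ have at most $N$ points. There is a smooth function $S$, called an *$(N,\delta)$-staircase for $Y$*, such that
$$S(0)=0,\quad |S|\le\delta,\quad 0\le S'\le1,\quad S'=1\text{ on }Y,\quad |S^{(p)}|\le C(p)(N/\delta)^{p-1}\ \ (p\ge1).$$

*Proof.* Put $r=\delta/(2N)$. Let $S'$ be the convolution of the indicator of $Y+[-r,r]$ with a fixed smooth probability density rescaled to $[-r,r]$. Then $S'=1$ on $Y$ and $\int S'\le2rN=\delta$. Differentiating the density gives the last bound. ∎

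Let $T=2^J$ with $J\ge1$. Repeated halving of $(0,T]$ produces the dyadic intervals, and those of depth $i$ have length $T2^{-i}$. Each $m\in\{1,\dots,T-1\}$ is the midpoint of exactly one dyadic interval $I_m=(a_m,b_m]$, of depth $i(m)<J$.

Let $\mathcal L_m$ and $\mathcal R_m$ be the sets of left and right endpoints of the dyadic intervals containing $I_m$, including $I_m$ itself. Thus $0\in\mathcal L_m$, $T\in\mathcal R_m$, $\max\mathcal L_m=a_m$, $\min\mathcal R_m=b_m$, and $|\mathcal R_m|\le i(m)+1$. We also set $I_T=(a_T,b_T]=(0,T]$, $\mathcal R_T=\{T\}$ and $i(0)=i(T)=0$.

## IV. Main results

We describe the discretization, state the upper and lower bounds, and then prove them.

### A. Algorithm

With $z=x+\dot x$, consider the system
$$\dot x=z-x,\qquad \lambda\dot z=x-z-\nabla F(x),\qquad\dot\lambda=1-\lambda .\tag{3}$$
For mass $\lambda\equiv1$, this is the heavy-ball ODE $\ddot x+2\dot x+\nabla f(x)/\mu=0$ of [1].

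One step of size $h$ from $(x,z,\lambda)$ is defined as follows. Put $\lambda^+=(1-h)\lambda+h$, $X_j(\zeta)=x+\tau_jh(\zeta-x)$ and
$$Z(\zeta)=z+\frac h{\lambda^+}\sum_j\omega_j\big[X_j(\zeta)-z-\nabla F(X_j(\zeta))\big].$$
Then set
$$\tilde z=Z(z),\qquad x^+=x+h(\tilde z-x),\qquad z^+=Z(\tilde z).\tag{4}$$

A step costs $2\lceil s/2\rceil$ gradients. For $\lambda=1$, it is an explicit partitioned Runge–Kutta method with a fixed tableau. Its order as an ODE solver is only one, since the analysis needs high accuracy only in the quadrature.

**Algorithm 1.** Input: $x_0,\mu,L,s,N$, an initial mass $\lambda_0\ge1$, and $\Gamma>0$.

1. Set $z_0=x_0$ and $A_0=1/\lambda_0$.
2. For $k=0,\dots,N-1$, set
$$h_k=\Big(2\sqrt Q+256\,\Gamma\min\{A_k,A_k^{-1}\}^{\frac1{4s}}\Big)^{-1},\qquad A_{k+1}=\frac{A_k}{1-h_k},$$
and obtain $(x_{k+1},z_{k+1},\lambda_{k+1})$ from (4) with $h=h_k$.
3. Return $x_N$.

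### B. Convergence analysis

We require a bound on only one higher derivative.

**Assumption 3.** We have $f\in C^{s+1}$ and $\|\nabla^{s+1}f\|\le M$, where $M>0$.

Our Lyapunov function is
$$V_\lambda(x,z)=F(x)+\tfrac\lambda2\|z-x^*\|^2 .$$
Along (3), Assumption 1 gives $\dot V\le-V-\frac12\|z-x\|^2$. Lemma 7 below is a discrete counterpart. Given a radius $R>0$, define the *delay*
$$\Gamma=\big(MR^{s-1}/\mu\big)^{1/s}.$$

**Theorem 4.** Let Assumptions 1–3 hold, and suppose that $F(x_0)/\lambda_0+\frac12\|x_0-x^*\|^2\le R^2$. Then, for every $N$, Algorithm 1 satisfies
$$f(x_N)-f(x^*)\le2\lambda_0\,\mu R^2\exp\Big(-\frac{N-2^{12}s\Gamma}{2\sqrt Q}\Big).$$

Taking $\lambda_0=1$, $R^2=\mathcal E_0$ and $M=L$ gives (2). The delay is then at most $\max\{Q,\mathcal E_0\}^{\frac{s+1}{2s}}$. Since $\frac{s+1}{2s}<\frac{s+3}{2s+2}$, both terms of (2) are polynomially smaller than (1).

Taking $\lambda_0=Q$ allows any $R\ge\|x_0-x^*\|$, and the cost becomes $O(\sqrt Q\log\frac{LR^2}\epsilon+\Gamma)$. If $L,M,R$ are fixed and $\mu\to0$, then $\Gamma$ grows like $Q^{1/s}\le\sqrt Q$. Full acceleration therefore holds on every fixed ball.

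For the lower bound, put $\tilde Q=Q/\log_2^4(2Q)$.

**Theorem 5.** There are an absolute constant $\eta\in(0,\frac1{64}]$ and a constant $c_s>0$ with the following property. Let $n,K\ge1$ be integers with
$$K\le c_s\min\{\tilde Q,\ \eta^{n-1}\Gamma\}.$$
For every gradient method making at most $nK$ queries in dimension $d\ge4nK$, there is an $f\in C^\infty$ satisfying Assumptions 1–3 and $\mathcal E_0\le R^2$ on which the error exceeds $\eta^{2n}\mu R^2$. If $M=L$, then all derivatives of $f$ of orders $2,\dots,s+1$ are bounded by $L$.

Let $\mathsf N(\epsilon)$ be the least number of queries with which, in every dimension, some gradient method has error at most $\epsilon$ on all $f$ satisfying Assumptions 1–3 and $\mathcal E_0\le R^2$.

**Corollary 6.** Let $Q\ge2$ and $0<\epsilon\le\eta^2\mu R^2$. Put $\ell=\log(\mu R^2/\epsilon)$ and
$$\Psi(t)=\sqrt Q\,\ell+t\min\{\ell,\ \log(1+\Gamma/t)\}.$$
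Then $\mathsf N(\epsilon)=\Omega(\Psi(\tilde Q))$ and $\mathsf N(\epsilon)=O(\Psi(Q))$. These bounds differ by at most a factor $O(\log^4Q)$. If $\Gamma\le\tilde Q$, they match:
$$\mathsf N(\epsilon)=\Theta\Big(\sqrt Q\,\log\frac{\mu R^2}\epsilon+\Big(\frac{MR^{s-1}}\mu\Big)^{1/s}\Big).$$
With $M=L$, the same statements hold for the function class of [1].

The corollary determines how large the neighborhood of acceleration found in [1] can be. For $M=L$, we have $\Gamma=Q(R/Q)^{1-1/s}$, so the delay is $o(Q)$ whenever $R=o(Q)$. For $R\ge Q$, every gradient method needs $\Omega(\tilde Q\min\{\ell,\log(2R/Q)\})$ queries. Up to logarithms, the critical radius is thus $Q$ for every $s\ge2$.

### C. Proofs of the main results

The arguments here rely on Lemmas 7–12, which are proved in the next subsection.

**Proof of Theorem 4.** Write $V_k=V_{\lambda_k}(x_k,z_k)$ and $R_k=R\min\{1,A_k^{-1/2}\}$. Since $h_k\le1/(2\sqrt Q)\le\frac12$, we have $A_{k+1}\le2A_k$. Also $\lambda_k\ge1$ and $A_{k+1}\lambda_{k+1}=A_k\lambda_k+h_kA_{k+1}$, so
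$$A_k\lambda_k\ge\max\{1,A_k\}.\tag{5}$$

We prove by induction that
$$A_kV_k\le2R^2,\qquad\|x_k-x^*\|\le8R.\tag{6}$$
The hypothesis $A_0V_0\le R^2$ gives the case $k=0$.

Suppose (6) holds up to index $k$. By Lemma 8, both $x_k$ and the predictor $\tilde z_k$ are within $8R_k$ of $x^*$. So is their convex combination $x_{k+1}$. Put $\nu(A)=\min\{A^{-1/4},A^{-5/4}\}$. Lemma 7 and the identity $h_kA_{k+1}=A_{k+1}-A_k$ give
$$A_{k+1}V_{k+1}-A_kV_k\le(A_{k+1}-A_k)\frac M\mu h_k^s(16R_k)^{s+1}\le\frac{R^2}{16}(A_{k+1}-A_k)\,\nu(A_k).$$
The last step uses $h_k^s\le(256\Gamma)^{-s}\max\{A_k,A_k^{-1}\}^{1/4}$ and $s\ge2$.

The same estimate holds at all earlier indices, and $\nu(A_j)\le2^{5/4}\nu(A)$ for $A\in[A_j,A_{j+1}]$. Summing and using $\int_0^\infty\nu=\frac{16}3$, we get
$$A_{k+1}V_{k+1}\le R^2+\tfrac{2^{5/4}}{3}R^2\le2R^2 .$$
This proves (6).

It remains to bound $A_N$ from below. Let $\phi(A)=\min\{A,A^{-1}\}^{1/(4s)}$. We have $h_k\le\int_{A_k}^{A_{k+1}}dA/A$, and $\phi(A_k)\le2\phi(A)$ on this interval. Since $\int_0^\infty\phi(A)\,dA/A=8s$,
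$$N=\sum_{k<N}h_k\big(2\sqrt Q+256\,\Gamma\phi(A_k)\big)\le2\sqrt Q\log(\lambda_0A_N)+2^{12}s\Gamma .$$
Combining this with $F(x_N)\le2R^2/A_N$ completes the proof. ∎

**Proof of Theorem 5.** Choose $T=2^J$ with $K<T\le2K$. We build a normalized function from $n$ blocks, each of which withstands $T$ queries, and rescale at the end.

*Step 1: blocks.* Fix the following smooth functions on $\mathbb R$.

- $\chi$ takes values in $[0,1]$, equals $1$ near $1$, and has compact support in $(\frac12,2)$.
- $\alpha$ takes values in $[0,1]$, equals $1$ on $[\frac12,2]$, vanishes outside $[\frac14,4]$, and is nondecreasing on $(-\infty,2]$. Put $\beta=1-\alpha$.
- $\theta(t)=-\int_{\max\{t,1/4\}}^\infty\alpha(r)\,dr/r$. Then $-3\le\theta\le0$ and $t\theta'(t)=\alpha(t)$.
- $\psi$ is convex, vanishes on $(-\infty,\frac14]$, and has slope $1$ on $[\frac12,\infty)$.

Let $C_0\ge1$ bound $|t\chi'(t)|$ and $|t\alpha'(t)|$. For $0\le i<J$ and $0\le m\le T$, set
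$$w_i=\frac1J+\frac1{(i+1)^2},\qquad\delta_i=\frac{w_i}{80C_0(i+1)},\qquad\rho_i=\frac{\sqrt{2^{-i}w_i}}8,\qquad u_m=\rho_{i(m)} .$$
There are $2^i$ midpoints of depth $i$, so
$$w_0+\sum_{i<J}w_i\le5,\qquad\sum_{j=1}^Tu_j^2\le\tfrac5{64},\qquad u_0^2=u_T^2\ge\tfrac1{64}.\tag{7}$$

For $y=(y_0,\dots,y_T)$, define
$$\xi_m(y)=\theta\Big(\frac{y_m}{y_{b_m}}\Big)\prod_{j\in\mathcal L_m}\beta(y_j)\quad(1\le m<T),\qquad\xi_T(y)=-\sum_{j=1}^Tu_j^2y_j .$$
For $1\le m\le T$, let $S_m$ be a $(T2^{-i(m)},\delta_{i(m)})$-staircase, and put
$$\chi_m(y)=\prod_{j\in\mathcal R_m}\chi(y_j),\qquad P_m=\chi_m\cdot S_m(\xi_m).$$
We take $P_m=0$ where $y_{b_m}\le\frac12$, so $P_m$ is smooth everywhere. A *block* is a function
$$G(y)=\psi(y_T)-\alpha(y_0)\chi(y_T)(y_T-1)+3C_0J\sum_{j=0}^{T-1}\psi(y_j-1)+\sum_{m=1}^TP_m(y).\tag{8}$$
Blocks differ only in their staircases, and every block vanishes near $y=0$.

For $m<T$, the role of $\xi_m$ is to move the visible gradient from coordinate $b_m$ to the earlier coordinate $m$. The staircase keeps this gradient at the queries while making its effect on function values small.

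*Step 2: the function.* Take orthonormal vectors $v^q_j$, for $1\le q\le n$ and $1\le j\le T$, and blocks $G_1,\dots,G_n$. Let $\eta=1/(64\sqrt{C_1})$, with $C_1\ge1$ from Lemma 9, and put
$$r_q=\eta^{q-1},\qquad x^*=\sum_{q,j}r_qu_jv_j^q,\qquad y_j^q(x)=1-\frac{\langle x,v_j^q\rangle}{r_qu_j}.$$
Link the blocks by $y_0^1=0$ and $y_0^q=y_T^{q-1}$ for $q\geq2$. Start at $x_0=0$ and define
$$f(x)=\tfrac12\|x-x^*\|^2+\sum_qr_q^2\,G_q(y^q(x)).$$

For $j\ge1$, we have $r_qu_jy_j^q=-\langle x-x^*,v_j^q\rangle$. In particular, $y^q$ is linear in $x-x^*$. Lemma 9 and (7) therefore give
$$\langle\nabla f(x),x-x^*\rangle-f(x)\ge\big(\tfrac12-\tfrac14-64C_1\eta^2\big)\|x-x^*\|^2\ge\tfrac18\|x-x^*\|^2 .$$
Since $f(x^*)=0$ and $\nabla f(x^*)=0$, integration along rays as in Lemma 1 yields $f\ge\frac18\|x-x^*\|^2$. Thus Assumption 1 holds with modulus $\frac14$.

At $x=0$, each block is at most $\psi(1)+\delta_0+\sum_i\delta_i\le\frac{13}{16}$, by the support statement in Lemma 9. Hence $f(0)\le(\frac5{128}+\frac{13}{16})\sum_qr_q^2<1$, and $\mathcal E_0\le9$.

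The map $x\mapsto(u_jy_j^q)_{j=0}^T$ is affine and $1/r_q$-Lipschitz. Blocks whose indices have the same parity depend on mutually orthogonal subspaces. By Cauchy–Schwarz, a derivative of order at least two of a sum of such functions has norm at most the largest individual norm. Lemma 10 now gives
$$\|\nabla^2f\|\le C(2)TJ^4,\qquad\|\nabla^pf\|\le C(p)\,T\,(T/r_n)^{p-2}\quad(p\ge3).\tag{9}$$

*Step 3: the adversary.* Add dummy queries so that the output is the $nT$-th point produced by the method. Label the rounds by pairs $(q,k)$ in lexicographic order. In round $(q,k)$, after receiving a point $x$, do the following.

- Choose a unit vector $v_k^q$ orthogonal to all earlier vectors and to all points received so far, including $x$. This is possible since $d\ge2nT$.
- For each $m$ with $b_m=k$, fix $S_m$ in block $q$ as a staircase for the values of $\xi_m\circ y^q$ at the points of the rounds $(q,k')$ with $k'\in I_m$.

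By the first rule, $y_k^q(x)=\dots=y_T^q(x)=1$, and $y^{q'}(x)=(1,\dots,1)$ for $q'>q$, whatever vectors are chosen later. So the values needed in the second rule are already known.

We check that $\nabla f(x)$ is also independent of later choices. Since $\sum_qr_q^2\xi_T(y^q)=\langle x-x^*,x^*\rangle$,
$$\nabla f(x)=x+\sum_{q'}r_{q'}^2\,\nabla\big[(G_{q'}-\xi_T)\circ y^{q'}\big](x).$$

- The terms with $q'<q$ are completely fixed.
- For $q'=q$, the second rule guarantees the hypothesis of Lemma 11(a). This term therefore involves only vectors and staircases already chosen.
- The terms with $q'>q$ vanish by Lemma 11(b). Its hypothesis holds because $\xi_T\circ y^{q'}$ takes the value $\xi_T(1,\dots,1)$ in round $(q',1)$.

The adversary can thus answer each query with the gradient of the final function. At the output, $y_T^n=1$, so the error is at least $\frac18r_n^2u_T^2\ge r_n^2/512$.

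*Step 4: rescaling.* Put $\hat f(x)=4\mu(R/3)^2f(3(x-x_0)/R)$. A gradient method for $\hat f$ induces one for $f$, to which we apply Step 3. The function $\hat f$ satisfies Assumption 1 with modulus $\mu$ and has $\mathcal E_0\le R^2$. The error is at least $\mu R^2r_n^2/1152>\eta^{2n}\mu R^2$.

By (9),
$$\|\nabla^2\hat f\|\le C(2)\mu TJ^4,\qquad\|\nabla^p\hat f\|\le C(p)\,\mu T\Big(\frac T{Rr_n}\Big)^{p-2}\quad(p\ge3).$$
Recall that $T\le2c_s\min\{\tilde Q,r_n\Gamma\}$. For small $c_s$, we have $J\le\log_2(2Q)$, so the first bound is at most $L$. For $p=s+1$, the second is at most $C(s+1)(2c_s)^sM\le M$.

For $2<p<s+1$, the quantity $\mu T(T/(Rr_n))^{p-2}$ is at most the larger of its values at $p=2$ and $p=s+1$. These are at most $2c_sL$ and $(2c_s)^sM$. Decreasing $c_s$ proves the last assertion. ∎

**Proof of Corollary 6.** Theorem 4 with $\lambda_0=1$ gives $\mathsf N=O(\sqrt Q\ell+\Gamma)$. This is $O(\Psi(Q))$ if $\Gamma\le Q$.

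Suppose $\Gamma>Q$. By Lemma 1, $j$ steps of gradient descent give $F+\frac12\|x-x^*\|^2\le2F\le R^2\exp(-j/Q)$. Taking $j=\lceil Q\ell\rceil$ solves the problem. Taking $j=\lceil4Q\log(\Gamma/Q)\rceil$ reduces the delay to at most $Q$, after which we apply Theorem 4. The better option costs $O(\Psi(Q))$.

For the lower bound, Lemma 12 gives $\mathsf N\ge\frac14(\sqrt Q-1)(\ell-\log6)=\Omega(\sqrt Q\ell)$. Put $D=\min\{\Gamma,\tilde Q\}$. The second term of $\Psi(\tilde Q)$ is at most
$$D\min\{\ell,\ 1+\log(\Gamma/D)\}.$$
If $c_sD<1$, this is $O(\ell)$ and we are done. Otherwise, take $K=\lfloor c_sD\rfloor$, and let $n$ be the largest integer with $\eta^{2n}\mu R^2\ge\epsilon$ and $\eta^{n-1}\Gamma\ge D$. Then $n\ge1$ and $n=\Omega(\min\{\ell,1+\log(\Gamma/D)\})$. Theorem 5 gives $\mathsf N>nK$, as required.

Finally, $\Psi(Q)\le(Q/\tilde Q)\Psi(\tilde Q)$, and $\Psi(t)=\Theta(\sqrt Q\ell+\Gamma)$ for $t\ge\Gamma$. ∎

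### D. Technical lemmas

The first two lemmas concern the discretization.

**Lemma 7.** If $\lambda\ge1$ and $0<h\le1/(2\sqrt Q)$, then the step (4) satisfies
$$V_{\lambda^+}(x^+,z^+)\le(1-h)V_\lambda(x,z)+\tfrac M\mu\big(h\|\tilde z-x\|\big)^{s+1}.$$

*Proof.* Put $\Delta=h(\tilde z-x)$, $X_j=x+\tau_j\Delta$, $\bar x=\sum\omega_jX_j=x+\Delta/2$ and $\bar g=\sum\omega_j\nabla F(X_j)$. The quadratic
$$\Phi(\zeta)=\tfrac{(1-h)\lambda}2\|\zeta-z\|^2+\tfrac h2\|\zeta-\bar x\|^2+h\langle\bar g,\zeta-x\rangle$$
has Hessian $\lambda^+I$ and minimizer $z^+$. Hence
$$\tfrac{\lambda^+}2\|z^+-x^*\|^2=\Phi(x^*)-\Phi(\tilde z)+\tfrac{\lambda^+}2\|z^+-\tilde z\|^2 .\tag{10}$$

Assumptions 1 and 2 give, in turn,
$$\begin{aligned}\langle\nabla F(X_j),x^*-x\rangle+\tfrac12\|X_j-x^*\|^2&\le-F(X_j)+\langle\nabla F(X_j),X_j-x\rangle\\&\le-F(x)+\tfrac Q2\|\Delta\|^2 .\end{aligned}$$
Average over $j$, and use Jensen's inequality and $Qh^2\le\frac14$. This yields
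$$\Phi(x^*)\le\tfrac{(1-h)\lambda}2\|z-x^*\|^2-hF(x)+\tfrac h8\|\tilde z-x\|^2 .$$
Since $\tilde z-\bar x=(1-\frac h2)(\tilde z-x)$ and $h\le\frac12$,
$$\Phi(\tilde z)\ge\tfrac\lambda4\|\tilde z-z\|^2+\tfrac h8\|\tilde z-x\|^2+\langle\bar g,\Delta\rangle .$$

We have $1\le\lambda^+\le\lambda$, so the map $Z$ has Lipschitz constant at most $h^2(1+Q)/2\le\frac14$. Therefore $\|z^+-\tilde z\|\le\frac14\|\tilde z-z\|$. Substituting these three estimates into (10) gives
$$\tfrac{\lambda^+}2\|z^+-x^*\|^2\le\tfrac{(1-h)\lambda}2\|z-x^*\|^2-hF(x)-\langle\bar g,\Delta\rangle .$$
Now add the inequality of Lemma 2. ∎

**Lemma 8.** If (6) holds at index $k$, then $\|x_k-x^*\|\le8R_k$ and $\|\tilde z_k-x^*\|\le8R_k$.

*Proof.* From (5), (6) and Lemma 1,
$$\|z_k-x^*\|\le2R_k,\qquad\|x_k-x^*\|\le\min\{8R,\,2RA_k^{-1/2}\}\le8R_k .$$
Put $\sigma=h_k/\lambda_{k+1}$. By (5), $\sigma\le h_k\min\{1,2A_k\}\le\frac12$. Lemma 1 then gives
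$$\sigma\|\nabla F(x_k)\|\le R\min\{A_k^{-1/2},2A_k^{1/2}\}\le\sqrt2R_k .$$
The predictor is $\tilde z_k=(1-\sigma)z_k+\sigma\sum\omega_j(X_j-\nabla F(X_j))$. Its nodes $X_j$ lie on the segment $[x_k,z_k]$ and satisfy $\sum\omega_j\|X_j-x_k\|\le5h_kR_k$. Consequently,
$$\|\tilde z_k-x^*\|\le\big(2(1-\sigma)+8\sigma+\sqrt2+5\sigma h_kQ\big)R_k\le\big(5+\sqrt2+\tfrac54\big)R_k<8R_k .\qquad∎$$

The next three lemmas hold for every block (8). Write $\mathcal D=\sum_{j=0}^Ty_j\partial_j$.

**Lemma 9.** The functions $P_m$ with $m<T$ of a given depth have disjoint supports. Moreover, for an absolute constant $C_1\ge1$,
$$\mathcal DG-G\ge-\tfrac14\sum_{j=1}^Tu_j^2y_j^2-C_1y_0^2 .$$

*Proof.* Let $m<m'<T$ have equal depth, and let $j$ be the midpoint of the smallest dyadic interval containing $I_m\cup I_{m'}$. Then $j\in\mathcal R_m\cap\mathcal L_{m'}$. The support of $P_m$ lies in the open set $\{\frac12<y_j<2\}$. On that set $\beta(y_j)=0$, so $P_{m'}=0$. This proves the first claim.

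We now apply $\mathcal D-1$ to the four terms of (8). Convexity gives $\psi(t)\le(t-\frac14)\psi'(t)$. So the first term contributes at least $\frac14\psi'(y_T)\ge0$, and the third contributes at least $3C_0Jn_+$, where
$$n_+=\#\{0\le j<T:\ y_j\ge2\}.$$
The second term is a fixed compactly supported function of $(y_0,y_T)$ that vanishes for $y_0\le\frac14$. It contributes at least $-C_1y_0^2$.

If $y_T\le\frac12$, all $P_m$ vanish near $y$ and the proof is complete. Otherwise the first term contributes at least $\frac14$. On the support of $P_m$,
$$\mathcal DP_m-P_m=(\mathcal D\chi_m-\chi_m)S_m(\xi_m)+\chi_mS_m'(\xi_m)\,\mathcal D\xi_m .$$
With $i=i(m)$, the first summand is at least $-2C_0(i+1)\delta_i=-w_i/40$. By disjointness and (7), these summands total at least $-\frac18$.

In the second summand, $\chi_mS_m'\in[0,1]$. For $m<T$, the operator $\mathcal D$ annihilates $\theta(y_m/y_{b_m})$, and this factor lies in $[-3,0]$. Also $t\beta'(t)\le0$ for $t\le2$, while $t\beta'(t)\le C_0$ for all $t$. Hence $\mathcal D\xi_m\ge-3C_0n_+$. At most $J$ such indices contribute, so the third term of (8) compensates for them.

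Finally, $\mathcal D\xi_T=\xi_T\ge-\frac14\sum_{j\ge1}u_j^2y_j^2-\frac5{64}$. Since $\frac14-\frac18-\frac5{64}>0$, the claim follows. ∎

**Lemma 10.** In the variables $t_j=u_jy_j$, a block satisfies $\|\nabla^2G\|\le C(2)TJ^4$, and $\|\nabla^pG\|\le C(p)T^{p-1}$ for $p\ge3$.

*Proof.* Let $m<T$ have depth $i$, and work on the support of $P_m$. There $\frac12<y_{b_m}<2$, and every partial derivative of order $p$ of $\chi_m$ or $\xi_m$ with respect to $y$ is bounded by $C(p)$. Indeed, at most $p$ factors are differentiated, the remaining cutoffs lie in $[0,1]$, and $\theta$ is bounded with compactly supported derivative.

These functions involve only the indices $0$, $T$, and one midpoint of each depth $0,\dots,i$. Since $\rho_{j+1}\le\rho_j/\sqrt2$, the sum of $1/u_j$ over these indices is at most $6/\rho_i$. So the $p$-th derivatives of $\chi_m$ and $\xi_m$ with respect to $t$ have norm at most $C(p)\rho_i^{-p}$ for $p\ge1$. The same holds for $m=T$, since $\xi_T$ is linear with gradient of norm at most one.

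The chain and product rules, with Lemma 3, give
$$\|\nabla^pP_m\|\le C(p)\Big(\frac{T2^{-i}}{\delta_i}\Big)^{p-1}\rho_i^{-p}\le C(p)\,T^{p-1}\,2^{-i(p-2)/2}\,(i+1)^{p-1}\,w_i^{1-3p/2}.$$
By disjointness, it suffices to sum this bound over depths, counting depth zero twice. For $p=2$, use $w_i\ge1/J$ to obtain $C(2)TJ^4$. For $p\ge3$, use $w_i\ge(i+1)^{-2}$. The resulting series converges, giving $C(p)T^{p-1}$.

The first two terms of (8) have $p$-th derivatives bounded by $C(p)$. The third is separable and $u_j^{-2}\le64TJ$, so its $p$-th derivative is bounded by $C(p)J(TJ)^{p/2}$. This is within the claimed bounds, because $J=\log_2T$ and $p/2<p-1$ for $p\ge3$. ∎

**Lemma 11.**

(a) Let $1\le k\le T$ and $y_k=\dots=y_T=1$. Suppose $S_m'(\xi_m(y))=1$ whenever $k\in I_m$. Then $\partial_j(G-\xi_T)(y)=0$ for $j>k$. Moreover, $\nabla(G-\xi_T)(y)$ is determined by $k$, $y$ and the staircases $S_m$ with $b_m<k$.

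(b) If $y_0=\dots=y_T=1$ and $S_T'(\xi_T(y))=1$, then $\nabla(G-\xi_T)(y)=0$.

*Proof.* (a) There are three kinds of index $m$.

- If $a_m\ge k$, then $\beta(y_{a_m})$ vanishes near $y$, and so does $P_m$.
- If $k\in I_m$, then $\chi_m=1$ near $y$, so $\nabla P_m(y)=\nabla\xi_m(y)$. For $m=T$, this cancels $-\nabla\xi_T$.
- If $b_m<k$, then $P_m$ depends on a coordinate $j\ge k$ only through $\chi(y_j)$, which is constant near $y$.

Only the third kind requires knowledge of $S_m$, which proves the second assertion.

For the first assertion, project all gradients onto the coordinates $j\ge k$, with basis vectors $e_j$. Indices of the first and third kinds contribute nothing, and neither does the third term of (8).

Let $I^0\supset\dots\supset I^J=(k-1,k]$ be the dyadic intervals containing $k$, and let $b^i$ be the right endpoint of $I^i$. Let $\pi_i$ be the product of $\beta(y_j)$ over the distinct left endpoints $j$ of $I^0,\dots,I^i$. All these endpoints are smaller than $k$. The first two terms of (8) contribute $\beta(y_0)e_T=\pi_0e_{b^0}$.

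If $m$ is the midpoint of $I^i$, with $i<J$, then $\xi_m$ contributes
$$\pi_{i+1}e_{b^{i+1}}-\pi_ie_{b^i}.$$
To see this, first let $m\ge k$. Then $y_m=1$ and the contribution is $\pi_i(e_m-e_{b^i})$, while $b^{i+1}=m$ and $\pi_{i+1}=\pi_i$. If instead $m<k$, the contribution is $-\pi_i\alpha(y_m)e_{b^i}$, while $b^{i+1}=b^i$ and $\pi_{i+1}=\pi_i\beta(y_m)$.

The sum telescopes to $\pi_Je_k$, which has no component beyond $k$.

(b) Near $y$, the first two terms of (8) have a constant sum. The third term vanishes there, and so does every $P_m$ with $m<T$, because $\beta(y_0)=0$. Finally, $\nabla P_T(y)=\nabla\xi_T$. ∎

The last lemma is the classical quadratic lower bound [15]. We include a proof in our normalization.

**Lemma 12.** Let $Q>1$ and $\vartheta=\frac{\sqrt Q-1}{\sqrt Q+1}$. Every gradient method with $N$ queries in dimension $d\ge2N+2$ has error at least $\frac16\vartheta^{2N}\mu R^2$ on some quadratic with Hessian spectrum in $[\mu,L]$ and $\mathcal E_0\le R^2$.

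*Proof.* Let $x_0=0$, $T=N+1$ and $\kappa=\mu/(1-\vartheta)^2$. For orthonormal $v_1,\dots,v_T$, put $t_j=\langle x,v_j\rangle$ and
$$f(x)=\frac\kappa2\Big[(1-\vartheta)(t_1-t_0)^2+\sum_{j=2}^T(t_j-\vartheta t_{j-1})^2\Big]+\frac\mu2\Big(\|x\|^2-\sum_{j=1}^Tt_j^2\Big).$$
Choose the constant $t_0$ so that $f(0)=\mu R^2/3$. The minimum is zero. By Gershgorin's theorem, the spectrum lies in $[\kappa(1-\vartheta)^2,\kappa(1+\vartheta)^2]=[\mu,L]$. Lemma 1 gives $\mathcal E_0\le R^2$.

If $t_k=\dots=t_T=0$, the gradient involves only $x$ and $v_1,\dots,v_k$. Choosing the vectors as in Step 3 therefore forces $t_T=0$ at the output. At that point,
$$-\vartheta^Nt_0=\vartheta^N(t_1-t_0)+\sum_{j=2}^T\vartheta^{T-j}(t_j-\vartheta t_{j-1}).$$
Cauchy–Schwarz gives $\vartheta^{2N}t_0^2\le\frac2{1-\vartheta}\cdot\frac{2f}\kappa$, that is, $f\ge\frac12\vartheta^{2N}f(0)$. ∎

## V. Conclusion

An explicit discretization of the heavy-ball ODE, with step sizes fixed in advance, attains the accelerated rate on quasi-strongly convex functions after a delay of order $\Gamma=(MR^{s-1}/\mu)^{1/s}$. When $\Gamma\le\tilde Q$, no deterministic gradient method improves its total cost by more than a factor depending on $s$. For larger $\Gamma$, a gap of at most $O(\log^4Q)$ remains, and we do not know the correct logarithmic factor. The step sizes require upper bounds on $M$ and $R$, and we have not optimized the numerical constants.

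## References

[1] J. Zhang, S. Sra, A. Jadbabaie. Acceleration in first order quasi-strongly convex optimization by ODE discretization. arXiv:1905.12436, 2019.

[2] I. Necoara, Y. Nesterov, F. Glineur. Linear convergence of first order methods for non-strongly convex optimization. *Math. Program.*, 2019.

[3] W. Su, S. Boyd, E. Candès. A differential equation for modeling Nesterov's accelerated gradient method: theory and insights. *JMLR*, 2016.

[4] J. Zhang, A. Mokhtari, S. Sra, A. Jadbabaie. Direct Runge–Kutta discretization achieves acceleration. arXiv:1805.00521, 2018.

[5] O. Hinder, A. Sidford, N. Sohoni. Near-optimal methods for minimizing star-convex functions and beyond. *COLT*, 2020.

[6] J.-K. Wang, A. Wibisono. Continuized acceleration for quasar convex functions in non-convex optimization. arXiv:2302.07851, 2023.

[7] J. Hermant, J.-F. Aujol, C. Dossal, L. Huang, A. Rondepierre. Continuized Nesterov acceleration for non-convex optimization. arXiv:2512.16533, 2025.

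[8] J. Hermant, J.-F. Aujol, C. Dossal, A. Rondepierre. Study of the behaviour of Nesterov accelerated gradient in a non convex setting: the strongly quasar convex case. arXiv:2405.19809, 2024.

[9] A. Orvieto. Heavy-ball acceleration beyond quadratics via Verlet energies. arXiv:2612.10227, 2026.

[10] G. R. W. Quispel, D. I. McLaren. A new class of energy-preserving numerical integration methods. *J. Phys. A*, 2008.

[11] K. Ushiyama, S. Sato, T. Matsuo. A unified discretization framework for differential equation approach with Lyapunov arguments for convex optimization. *NeurIPS*, 2023.

[12] R. D. C. Monteiro, B. F. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM J. Optim.*, 2013.

[13] H. Luo, L. Chen. From differential equation solvers to accelerated first-order methods for convex optimization. *Math. Program.*, 2022.

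[14] H. Zhou, M. Sugiyama, T. Suzuki. Finding stationary points under higher-order smoothness: trapping algorithms and first-order lower bounds. arXiv:2610.02791, 2026.

[15] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.

[16] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.

[17] S. Chewi, S. Bubeck, A. Salim. On the complexity of finding stationary points of smooth functions in one dimension. arXiv:2209.07513, 2022.

[18] H. Zhou, T. Suzuki. On the complexity of finding stationary points of p-th order Hölder smooth functions in one dimension. arXiv:2610.16295, 2026.
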